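# Distributed Euclidean $k$-Means on Many Sites: Near-Tight Communication for Every $k\ge3$ and Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to find a $(1+\varepsilon)$-approximate solution to Euclidean $k$-means when $n$ points of $[\Delta]^d$ are divided among $s$ sites that talk to a coordinator. We give a randomized protocol, with unbounded local computation, that uses
$$\tilde O\left(sk+\frac{dk}{\varepsilon}+\frac{\min\{k\,d^{1/2},\;k^{5/3}d^{1/6}\}}{\varepsilon^2}\right)$$
bits. The notation hides polylogarithmic factors in all parameters. The coreset protocol of Cohen-Addad, Wang, Woodruff and Zhou (2026) uses $\tilde O(sk+dk/\varepsilon^4)$ bits.

We also prove that our bound is optimal, up to polylogarithmic factors, among all interactive protocols. This holds for every $k\ge3$ and every $d$, provided that $s\ge1/\varepsilon^2$ and that $n$ and $\Delta$ are polynomially large. In that range, the complexity for each fixed $k\ge 3$ is $\tilde\Theta(s+d/\varepsilon+d^{1/6}/\varepsilon^2)$.

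## 1 Introduction

In Euclidean $k$-means, the input is a multiset $X$ of at most $n$ points in $[\Delta]^d$. The goal is a set $C\subset\mathbb R^d$ of at most $k$ centers that minimizes
$$\mathrm{cost}(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^2 .$$
We write $\mathrm{OPT}$ for the minimum. In the coordinator model, $X$ is divided among $s$ sites, each with a private channel to a coordinator. With probability $0.99$, the coordinator must output centers of cost at most $(1+\varepsilon)\mathrm{OPT}$. The resource is the total number of bits sent.

The usual approach sends a strong coreset, which is a weighted set that preserves the cost of every choice of centers [BEL13]. Cohen-Addad, Wang, Woodruff and Zhou [CWWZ26] showed that this can be done without broadcasting any center in full. They thereby removed a term of order $sdk$ and obtained $\tilde O(sk+dk/\varepsilon^4)$ bits.

The term $sk$ is necessary [CSWZ16], and for large $k$ a coreset must have $\Omega(k/\varepsilon^4)$ points [HLW24, HHLX26]. However, a lower bound on coreset size does not apply to a protocol that only has to find good centers. This leaves open how much communication the clustering problem itself requires.

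### 1.1 Our Contributions

Throughout, let
$$\kappa=\min\{d^{1/2},\;k^{2/3}d^{1/6}\}.$$
The second expression is the smaller one when $k<\sqrt d$.

**Theorem 1.1 (Upper bound).** For all $s,k,d$ and $\varepsilon\in(0,1)$, there is a protocol for $(1+\varepsilon)$-approximate $k$-means in the coordinator model that uses $\tilde O(sk+dk/\varepsilon+k\kappa/\varepsilon^2)$ bits and unbounded local computation.

**Theorem 1.2 (Lower bound).** Let $k\ge3$ and $s\ge2$. Let $n$ and $\Delta$ be at least a sufficiently large polynomial in $s,k,d,1/\varepsilon$. Every protocol for $(1+\varepsilon)$-approximate $k$-means in the coordinator model, with any number of rounds, uses
$$\tilde\Omega\left(sk+\min\left\{sdk,\ \frac{dk}{\varepsilon}+\frac{k\kappa}{\varepsilon^2}\right\}\right)\ \text{bits.}$$

The bounds match once $s\ge\max\{1/\varepsilon,\ \kappa/(d\varepsilon^2)\}$, and in particular once $s\ge1/\varepsilon^2$. Below this threshold, Theorem 1.2 shows that the cost $sdk$ cannot be avoided.

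| Result | Output | Communication (bits) |
|---|---|---|
| [CWWZ26] | strong coreset | $\tilde O(sk+dk/\varepsilon^4)$ |
| [ZTHH24], for $k\ge2$ and $d/\log d\ge\varepsilon^{-2}$ | any sketch of all costs | $\Omega(dk/\varepsilon^2)$ |
| [CSWZ16] | approximate solution | $\Omega(sk)$ |
| This work, $3\le k\le\sqrt d$ | approximate solution | $\tilde\Theta(sk+dk/\varepsilon+k^{5/3}d^{1/6}/\varepsilon^2)$ |
| This work, $k\ge\max\{3,\sqrt d\}$ | approximate solution | $\tilde\Theta(sk+dk/\varepsilon+k\sqrt d/\varepsilon^2)$ |

*Figure 1: Bounds for distributed $k$-means. The last two rows assume $s\ge1/\varepsilon^2$.*

For $d\ge1/\varepsilon^2$, our bound is $\tilde O(sk+dk/\varepsilon)$. The second term is smaller by $\varepsilon^{-3}$ than in [CWWZ26]. In the range of [ZTHH24], it is smaller by about $1/\varepsilon$ than any encoding of a strong coreset.

**Limitations.** Unlike [CWWZ26], we treat only $k$-means, and we suppress powers of $\log(n\Delta)$. Our coordinator searches exhaustively; approximating $k$-means arbitrarily well is NP-hard even on one machine [ACKS15]. We do not determine the complexity for $k=2$, or for fewer sites than the threshold above.

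**Technical novelties and related work.** Centroids can be approximated from $O(1/\varepsilon)$ samples [IKI94], and dimension reduction preserves clustering costs [CEM+15, CW22]. These facts already suggest a bound of the form $sk+dk/\varepsilon+k\cdot\mathrm{poly}(1/\varepsilon)$. Summaries weaker than strong coresets are studied in [PSS26]. The term $dk/\varepsilon$ in our lower bound adapts known bounds for distributed mean estimation [GMN14, BGM+16].

Our main contribution is to determine the remaining term. The upper bound rests on a successive-refinement code for the optimal centers, which is short because optimality limits the mass near Voronoi boundaries. The lower bound rests on a two-scale instance that attains these limits.

Several ingredients are borrowed:

- The preprocessing comes from [CWWZ26].
- The estimator combines multi-index Monte Carlo [Gil08, HNT16] with logarithmic truncation [Cat12].
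- The code uses discrepancy rounding [BDGL18], in the spirit of kernel thinning [DM21]. Its radii resemble those of [MP03].
- The boundary estimate is a version of Hartigan's reassignment argument [TV10].
- The lower bound uses an information inequality from [LCV17, HLPS19]. It represents edges as sums of vertices, as in [ACKS15].

## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Messages are self-delimiting, and a site sees only its input, its randomness and its own channel.

Let $\Lambda=2ndks\Delta/\varepsilon$, and let $L$ be a large constant times $\log\Lambda$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $L$. An event has *overwhelming probability* if it fails with probability $e^{-\Omega(L)}$. Such failures remain negligible after a union bound over $\Lambda^{O(1)}$ events, and in expectations of quantities bounded by $\Lambda^{O(1)}$.

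**Fact 2.1 (Sign sketches [CW09]).** Let $\Lambda^{-O(1)}\le\eta\le1$. There is a random scaled sign matrix $\Pi$ with $O(L/\eta^2)$ rows, generated from $\tilde O(1)$ bits, with the following property. For fixed $x,y$, with overwhelming probability,
$$|\langle\Pi^\top\Pi x-x,y\rangle|\le\eta|x||y|.$$

We call $\eta$ the accuracy of $\Pi$. Taking $y$ to be each basis vector gives $|\Pi^\top\Pi x-x|\le\eta\sqrt d\,|x|$.

**Lemma 2.2 (Sparse rounding).** Let $y=\sum_i\gamma_iv_i$ be a combination of $\Lambda^{O(1)}$ unit vectors, with $\gamma_i\ge0$ and $\sum_i\gamma_i\le\zeta$. For any $h>0$, there is a random $\hat y=h\sum_in_iv_i$ with integers $n_i\ge0$ such that, for fixed $w$, with overwhelming probability,
$$\sum_in_i\le\frac\zeta h+\sqrt L,\qquad|\langle\hat y-y,w\rangle|\le\sqrt L\,h|w|,\qquad|\hat y-y|^2\le\sqrt L\,h\,(2\zeta+\sqrt L\,h).$$

*Proof.* By [BDGL18, Theorem 1.3], any fractional coloring of vectors of norm at most one can be rounded to signs so that the change in the signed sum is $\sqrt{40}$-subgaussian. Apply this to the vectors $(v_i,1)/\sqrt2$ in order to round the fractional parts of $\gamma_i/h$. This gives the first two bounds.

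For the third, write $|\hat y-y|^2=\sum_i(hn_i-\gamma_i)\langle v_i,\hat y-y\rangle$, and apply the second bound to each $v_i$. ∎

The next lemma is a version of the preprocessing in [CWWZ26].

**Lemma 2.3 (Anchors).** There is a protocol with $\tilde O(sk+dk)$ bits that achieves the following with probability $0.999$. Either the coordinator learns $X$, or it learns a set $A\subset X$ of $O(k)$ *anchors* and a number $f$.

In the second case, each point $x$ receives a *label* $(a(x),r_x)$. Here $a(x)\in A$, and $r_x$ is a power of two in $[\Lambda^{-O(1)},\Lambda^{O(1)}]$. The site holding $x$ knows $r_x$ and the index of $a(x)$. The coordinator knows how many points of each label each site holds. Moreover:

1. $|x-a(x)|\le r_x$.
2. $R:=\sum_xr_x^2\ge1$, and $R\asymp kf\asymp\mathrm{OPT}$.
3. If $n_a$ points have anchor $a=a(x)$, then $r_x^2\ge f/n_a$, and at least half of these points lie within $2r_x$ of $a$.

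*Proof.* Broadcast the seed of a sketch $\Pi$ of accuracy $1/2$. Run $\Theta(k)$ iterations of adaptive sampling on $\Pi X$. In each iteration, the sites report their projected costs, the sampled point is sent in full to the coordinator, and its projection is broadcast. By [ADK09], with a constant number of repetitions, the sampled set $A$ has projected cost $O(\mathrm{OPT})$ with the required probability.

Let $a(x)$ be the anchor nearest to $x$ after projection, and let $y_x=\lceil2|\Pi(x-a(x))|^2\rceil$. The sites report counts and sums of $y_x$ for each anchor. Let $T_a$ be the total for anchor $a$, and let $T=\sum_aT_a$. If $T=0$, the coordinator knows $X$.

Otherwise $|A|\ge k$. Let $kf$ be $T$ plus the optimal cost of the weighted anchors, rounded up. The triangle inequality gives $kf\asymp\mathrm{OPT}$. Broadcast $f$ and all $n_a,T_a$. Let $r_x$ be the least power of two with
$$r_x^2\ge y_x+(T_a+f)/n_a.$$
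The sites then report their label counts. The last claim in part 3 is Markov's inequality, and the other claims are immediate. ∎

From now on we assume the second case. The coordinator can then have a point sampled from $p(x)=r_x^2/R$ using $\tilde O(1)$ bits. We also put
$$\Phi_C(x)=\mathrm{dist}(x,C)^2-|x-a(x)|^2 .$$
Minimizing $\sum_x\Phi_C(x)$ is equivalent to minimizing the cost. For a fixed label, $\Phi_C$ is a minimum of $k$ affine functions of $x$.

## 3 Technical Overview

This section is informal. Distances are normalized to be about one.

**Previous approaches and why they do not suffice.** Sending $k/\varepsilon^2$ sampled points in full costs $dk/\varepsilon^2$ bits. In high dimension, no summary of all costs is smaller [ZTHH24]. Alternatively, $k/\varepsilon$ samples generate about $\exp(k/\varepsilon)$ candidate solutions, and a union bound over them leads to $k/\varepsilon^3$ further observations. Neither approach gives Theorem 1.1.

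**Refining centers and samples together.** We describe the optimal centers with $kE$ bits, for $E=1,4,16,\ldots$. Each description gives an upper bound on the cost of every point. We estimate the decrease between consecutive upper bounds from many coarsely sketched samples and a few finely sketched ones.

Discrepancy rounding makes this decrease about $1/E$ per point. A sketch of $b$ bits reveals it up to error $b^{-1/2}$. The pair $(E,b)$ therefore costs
$$\frac{kE\cdot b\cdot\min\{E^{-2},b^{-1}\}}{\varepsilon^2}$$
bits. Since $b\le d$, this is at most $k\sqrt d/\varepsilon^2$.

**Few centers.** For $k<\sqrt d$ we improve two factors. First, the sketch error is large only near the boundary between two distant centers. Second, a coarse description already predicts the cluster of most sampled points, so only the mistakes need to be encoded.

Let $\Gamma$ be the largest gain from adding one center to the optimal solution. If $\Gamma$ is small, little mass lies between distant centers. If $\Gamma$ is large, every center is expensive to delete, so the centers are well separated and few predictions fail. Balancing these effects gives $k^{2/3}d^{1/6}$.

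**The lower bound.** A small cloud of antipodal pairs gives a center $2^D$ almost equally good positions. A larger cloud, on the boundary with distant centers, breaks each of the $D$ ties by a correlation of order $\varepsilon$.

A site holding points of the larger cloud knows the sum of the two relevant centers, but not their difference. Resolving one tie is therefore a correlation estimation problem, and costs $1/\varepsilon^2$ bits. The configuration remains optimal for $D$ up to about $\kappa$.

## 4 A Clustering Protocol in the Coordinator Model

After the preprocessing, the coordinator draws a *pool* of $N=\lceil k/\varepsilon\rceil$ independent samples from $p$. It receives them in full, with their labels.

### 4.1 Certificates

A *surrogate* $F$ assigns to each label a list of at most $k$ affine functions $S_i$. Its value at a labeled point is $F(x)=\min_iS_i(x)$.

A *link* is a pair $(F,F')$ of surrogates. Its value $Z(x)$ is $F(x)-F'(x)$, clipped to $[0,\Lambda^{c_0}]$ for a large constant $c_0$. For a label $(a,r)$, define, with the same clipping,
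$$Z^{[\eta]}(x)=\max_q\min_i\Big[(S_i-S'_q)(x)-\eta r\,|\nabla(S_i-S'_q)|\Big].$$
Note that $Z^{[0]}=Z$.

If $\Pi$ has accuracy $\eta$, the coordinator can compute $\tilde x=a+\Pi^\top\Pi(x-a)$ from $\Pi x$ and the label. By Fact 2.1, with overwhelming probability,
$$Z^{[2\eta]}(x)\le Z^{[\eta]}(\tilde x)\le Z(x).\tag{1}$$
We define the *loss* by $D_\eta(Z,x)=Z(x)-Z^{[2\eta]}(x)$ for $\eta<1$, and $D_1(Z,x)=Z(x)$.

Appendix A specifies a set $\mathcal E$ of $O(L)$ budgets, and a decoder that maps bit strings to links. The decoder uses only the pool and what the coordinator learned in Lemma 2.3. For $E\in\mathcal E$, let $\mathcal Z_E$ be the set of links decoded from strings of length at most $\ell_E=\tilde O(kE)$.

**Definition 4.1.** A *certificate* for a set $C$ of centers consists of a function $F_0$ of the label and a random tuple $(Z_E)_{E\in\mathcal E}$, with $Z_E\in\mathcal Z_E$. For every label $(a,r)$ and every $x\in\mathbb R^d$ with $|x-a|\le r$, it must satisfy
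$$\mathbb E\sum_EZ_E(x)\le F_0(a,r)-\Phi_C(x)+\varepsilon/n .$$

The coordinator can check this condition without knowing $X$. Our main structural lemma is proved in Appendices A and B.

**Lemma 4.2.** With probability $0.999$ over the pool, an optimal solution $C^*$ has a certificate whose tuple satisfies the following with overwhelming probability.

1. $\sum_{x\in X}\big(F_0(a(x),r_x)-\sum_EZ_E(x)-\Phi_{C^*}(x)\big)\lesssim\varepsilon R$.
2. For every $E\in\mathcal E$ and every $\eta\in[d^{-1/2},1]$,
$$\sum_{x\in X}\frac{D_\eta(Z_E,x)^2}{r_x^2}=\tilde O\left(\frac{\eta^2R\,(\kappa+d\varepsilon)}{E}\right).$$

### 4.2 Estimating a Link

Let $I$ satisfy $4^{I-1}\le d<4^I$. Put $\varepsilon'=\varepsilon/(I|\mathcal E|)$. Let $B$ be $k(\kappa+d\varepsilon)/\varepsilon^2$ times a sufficiently large power of $L$.

For each $b\in[I]$, the coordinator draws $N_b=\lceil B/4^b\rceil$ fresh samples from $p$. Each sample has its own independent sketches $\Pi_1,\ldots,\Pi_{I-1}$, where $\Pi_i$ has accuracy $2^{-i}$. If $b<I$, the site sends the label and $\Pi_1x,\ldots,\Pi_bx$. If $b=I$, it sends the label and $x$. Including seeds, this takes $\tilde O(B+d)$ bits.

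Fix $Z\in\mathcal Z_E$. For a sample $x$ with reconstructions $\tilde x_b$, define
$$Q_0=0,\qquad Q_b=\max\{Q_{b-1},Z^{[2^{-b}]}(\tilde x_b)\}\quad(0<b<I),\qquad Q_I=\max\{Q_{I-1},Z(x)\}.$$
The variable $Y_b=(Q_b-Q_{b-1})/p(x)$ is nonnegative, and the coordinator observes $N_b$ independent copies $Y_{b,i}$ of it. With $\gamma_b=(\ell_E+L)/(N_b\varepsilon'R)$, put
$$\hat Y_b=\frac1{\gamma_bN_b}\sum_{i=1}^{N_b}\ln(1+\gamma_bY_{b,i})-\varepsilon'R,\qquad\mathrm{est}(Z)=\sum_b\hat Y_b .$$

**Lemma 4.3.** With overwhelming probability, $\mathrm{est}(Z)\le\sum_xZ(x)+\varepsilon'$ for all $E$ and all $Z\in\mathcal Z_E$. If a fixed $Z\in\mathcal Z_E$ satisfies part 2 of Lemma 4.2, then
$$\mathbb E\Big(\sum_xZ(x)-\mathrm{est}(Z)\Big)_+\le3I\varepsilon'R .$$

*Proof.* We have $\mathbb E\prod_i(1+\gamma_bY_{b,i})\le\exp(\gamma_bN_b\mathbb EY_b)$. By Markov's inequality,
$$\Pr[\hat Y_b>\mathbb EY_b]\le e^{-\ell_E-L}.$$
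This allows a union bound over all $b$, $E$ and $Z$. By (1), $Q_I=Z(x)$ with overwhelming probability, so
$$\sum_xZ(x)\le\sum_b\mathbb EY_b\le\sum_xZ(x)+\varepsilon'.$$
This proves the first claim.

For the second claim, (1) gives $Q_b-Q_{b-1}\le D_{2^{1-b}}(Z,x)$ with overwhelming probability. Hence
$$\mathbb EY_b^2=\tilde O\big(4^{-b}R^2(\kappa+d\varepsilon)/E\big).$$
The choice of $B$ ensures $N_b\ge(\ell_E+L)\mathbb EY_b^2/(\varepsilon'R)^2$. Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$,
$$\mathbb E(\mathbb EY_b-\hat Y_b)_+\le\sqrt{\mathbb EY_b^2/N_b}+\tfrac12\gamma_b\mathbb EY_b^2+\varepsilon'R\le3\varepsilon'R .$$
Summing over $b$ completes the proof. ∎

### 4.3 The Full Protocol

> **Algorithm 1: $(1+\varepsilon)$-approximate $k$-means in the coordinator model**
>
> 1. Compute anchors and labels by Lemma 2.3.
> 2. Collect the pool and the samples of Section 4.2.
> 3. Give each certificate the score $U=\sum_{x\in X}F_0(a(x),r_x)-\mathbb E\sum_E\mathrm{est}(Z_E)$, where the expectation is over its tuple.
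> 4. Output centers that have a certificate with score within $\varepsilon R$ of the infimum.

*Proof of Theorem 1.1.* The first sum in the score is known from the label counts, so steps 3 and 4 need no communication. The total is $\tilde O(sk+dk/\varepsilon+B)$ bits, as claimed.

By Definition 4.1 and the first part of Lemma 4.3, every certificate for every $C$ has
$$U\ge\sum_x\Phi_C(x)-2\varepsilon.$$
The certificate of Lemma 4.2 is independent of the samples of Section 4.2. By the second part of Lemma 4.3 and Markov's inequality, with probability $0.999$ it has
$$U\le\sum_x\Phi_{C^*}(x)+O(\varepsilon R).$$
The output therefore costs at most $\mathrm{OPT}+O(\varepsilon R)$. Since $R\asymp\mathrm{OPT}$, it remains only to rescale $\varepsilon$ by a constant. ∎

## 5 Lower Bounds in the Coordinator Model

Apart from the problem parameters, the notation of this section and Appendix C is independent of that used for the upper bound. By averaging, we may consider deterministic protocols that succeed with probability $0.99$ on a random input.

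### 5.1 An Information Inequality

A *$\rho$-noisy copy* of $U\in\{\pm1\}^m$ is obtained by multiplying each coordinate by an independent sign of mean $\rho$.

**Theorem 5.1** ([HLPS19, inequality (10)]). Suppose Alice holds a uniform $U$, and Bob holds a $\rho$-noisy copy $Y$. Let $T$ be the transcript of a protocol with private randomness. Let $P^\rho$ be the law of $(U,T)$, and let $P^0$ be its law when $Y$ is uniform and independent of $U$. Then
$$\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2\,I(T;U,Y).$$

**Lemma 5.2.** Let $(\theta,V)$ be random, and give $V$ to the coordinator. For $i\in[s']$, let $V_i$ be a function of $V$. Let $U_i$ be a function of $(\theta,V)$ that is uniform on a cube conditionally on $V_i$.

Given $(\theta,V)$, let the $Y_i$ be independent $\rho$-noisy copies of the $U_i$. If site $i$ holds $(V_i,Y_i)$, then the transcript $T$ of a deterministic $b$-bit protocol satisfies
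$$I(\theta;T\mid V)\le\rho^2(2b+s').$$

*Proof.* Let $Q(\cdot\mid V)$ be the law of $T$ when all $Y_i$ are independent and uniform. Let $T_i$ be the transcript on channel $i$. Let $\mathcal B_i$ be the set of values of $Y_i$ for which site $i$ answers as in $T_i$, given $V_i$. Writing $\mu$ for uniform measure,
$$I(\theta;T\mid V)\le\mathbb E\log\frac{P(T\mid\theta,V)}{Q(T\mid V)}=\sum_i\mathbb E\log\frac{P_{Y_i\mid U_i}(\mathcal B_i)}{\mu(\mathcal B_i)} .$$

Fix $V_i$, and regard site $i$ as Bob. Alice holds $U_i$, and privately samples the inputs of all other parties from their conditional law. The $i$th term is exactly the divergence in Theorem 5.1 for this two-party protocol, averaged over $V_i$.

That term is thus at most $\rho^2H(T_i)$. The entropy of a bit string is at most one plus twice its expected length. Summing over $i$ proves the lemma. ∎

We use the lemma together with Fano's inequality. Suppose that $\theta$ is a uniform string of $M$ signs, independent of $V$. If the coordinator guesses an expected $4/5$ fraction of them correctly, then $I(\theta;T\mid V)=\Omega(M)$.

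### 5.2 Estimating the Centroids

**Lemma 5.3.** Under the assumptions of Theorem 1.2, every protocol uses $\Omega(sk+dk\min\{s,1/\varepsilon\})$ bits.

*Proof.* The bound $\Omega(sk)$ holds for every approximation factor [CSWZ16, Theorem 4.1]. It implies the lemma when $dk=O(1)$. The bound $\Omega(dk)$ follows by giving one site $k$ random points, which the coordinator must recover exactly.

Increasing $\varepsilon$ makes the problem easier. We may thus assume that $dk$ is large, that $\varepsilon$ is small, and that $s\ge s':=\lceil1/\varepsilon\rceil$.

Let $\theta\in\{\pm1\}^{k\times d}$ be uniform, and let $\rho=110\sqrt\varepsilon$. Site $i\le s'$ holds the rows of a $\rho$-noisy copy $Y_i$ of $\theta$. Translate the $k$ groups of rows polynomially far apart, so that any 2-approximation has one center per group.

Let $h$ be the matrix of output centers with the translations undone, and let $\bar Y$ be the average of the $Y_i$. Success implies $|h-\bar Y|^2\le\varepsilon kd$. Also $\mathbb E|\bar Y-\rho\theta|^2\le\varepsilon kd$. With probability $0.98$, therefore,
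$$|h-\rho\theta|^2\le121\varepsilon kd=\rho^2kd/100 .$$
In that case $99\%$ of the signs of $h$ agree with $\theta$. Lemma 5.2 gives $b=\Omega(kd/\varepsilon)$. ∎

### 5.3 Choosing the Partition

**Lemma 5.4.** There is an absolute integer constant $W$ such that the following holds. Let $K\le k/3$ and $m$ be positive integers, and put
$$D=Km,\qquad\beta=\frac1{Wm},\qquad\tau=\frac{\beta^3}K .$$
Suppose that $\varepsilon\le c\tau$, $d\ge C\tau^{-2}\log(k/\varepsilon)$ and $s\ge CD(\tau/\varepsilon)^2$, for a small constant $c$ and a large constant $C$. For polynomially large $n$ and $\Delta$, every protocol uses $\Omega(kD/\varepsilon^2)$ bits.

The proof is in Appendix C.

*Proof of Theorem 1.2.* By Lemma 5.3, it suffices to prove $\tilde\Omega(\min\{sdk,k\kappa/\varepsilon^2\})$. Let $H$ be a small constant times $\sqrt{d/\log(k/\varepsilon)}$. If $H<1$, then $sdk=\tilde O(sk)$ and we are done.

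Otherwise take $K=\lfloor\min\{k/3,H\}\rfloor$ and $m=\lfloor(H/K)^{1/3}\rfloor$. The condition on $d$ in Lemma 5.4 holds, and
$$\tau\asymp1/H,\qquad D\asymp\min\{H,k^{2/3}H^{1/3}\}=\tilde\Omega(\kappa).$$
Let $\varepsilon_1=\max\{\varepsilon,\tau\sqrt{CD/s}\}$. There are three cases.

- If $\varepsilon_1\le c\tau$, Lemma 5.4 at accuracy $\varepsilon_1$ gives $\Omega(\min\{kD/\varepsilon^2,\ sk/\tau^2\})$.
- If $\varepsilon>c\tau$, then $\sqrt d\gtrsim1/\varepsilon$. Hence $k\kappa/\varepsilon^2\lesssim dk/\varepsilon$, and Lemma 5.3 suffices.
- Otherwise $s\lesssim D\le1/\tau\lesssim1/\varepsilon$, and Lemma 5.3 gives $\Omega(sdk)$. ∎

## A Encoding the Optimal Centers

### A.1 Consequences of Optimality

Fix an optimal solution $C^*=\{c_1,\ldots,c_k\}$, independently of the pool. Since $\mathrm{OPT}>0$, its centers are distinct, its clusters $P_j$ are nonempty, and $c_j$ is the centroid of $P_j$. Put
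$$w_j=|P_j|,\qquad u_j=\sqrt{f/w_j},\qquad v_{jl}=|c_j-c_l|.$$
For $x\in P_j$, put
$$t_x=|a(x)-c_j|+r_x,\qquad m_l(x)=|x-c_l|^2-|x-c_j|^2\ge0 .$$
In sums over $x$, the index $j$ always denotes the cluster of $x$. We have $\sum_xt_x^2\lesssim R$ and $\sum_xu_j^2=kf\lesssim R$.

The largest gain from one additional center is
$$\Gamma=\sup_y\sum_x\big(\mathrm{dist}(x,C^*)^2-|x-y|^2\big)_+>0 .$$

**Lemma A.1.** For $j\ne l$ and $\mu\ge0$:

1. $\Gamma\le w_jv_{jl}^2$.
2. At most $16w_j\mu/v_{jl}^2$ points $x\in P_j$ have $m_l(x)\le\mu$.
3. $\sum_xu_j^2t_x^2/r_x^2\lesssim R$.

*Proof.* (1) Add a center $y$, and then delete $c_j$. The deletion costs at most $\sum_{x\in P_j}m_l(x)=w_jv_{jl}^2$. The result cannot be better than $C^*$.

(2) Let $S$ be the set of these points, and write $v=v_{jl}$. We may assume $\mu\le v^2/2$. Since $m_l(x)=v^2-2\langle x-c_j,c_l-c_j\rangle$, we have
$$\Big|\sum_{x\in S}(x-c_j)\Big|\ge|S|v/4.$$
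In particular $S\ne P_j$. Reassigning $S$ to $c_l$ costs at most $|S|\mu$. Moving $c_j$ to the centroid of $P_j\setminus S$ then saves at least $|S|^2v^2/(16w_j)$. Optimality gives the claim.

(3) Points with $t_x\le20r_x$ contribute $O(R)$. For any other $x\in P_j$, it suffices to show $u_j\lesssim r_x$.

Let $a=a(x)$, and consider the at least $n_a/2$ points within $2r_x$ of $a$. Each is at distance at least $t_x-5r_x$ from $C^*$. Adding the center $a$ therefore shows $\Gamma\gtrsim n_at_x^2$.

If all these points lie in $P_j$, then $w_j\ge n_a/2$. Otherwise one lies in some $P_l$ with $v_{jl}\lesssim t_x$, and part 1 gives $w_j\gtrsim n_a$. In both cases $u_j^2\lesssim f/n_a\le r_x^2$. ∎

### A.2 Stages and Radii

We use the *refined mode* if $k\le\sqrt d\le1/\varepsilon$, and the *plain mode* otherwise. In the refined mode, $k\le\kappa=k^{2/3}d^{1/6}$. In the plain mode, $\sqrt d\le\kappa+d\varepsilon$.

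Let $E_0=1$ in the plain mode. In the refined mode, let $E_0$ be the least power of four that is at least $L^2(k+d\varepsilon)$. The set $\mathcal E$ consists of the powers of four from $E_0$ up to the first one that is at least $8L^2/\varepsilon$.

A *stage* is a pair $(E,\bar\lambda)$. Each $E\in\mathcal E$ has a *main stage*. Its value of $\bar\lambda$ is $1$ in the plain mode, and $\max\{1,(\sqrt d/E)^{1/4}\}$ in the refined mode. Before the first main stage, we insert the stages $(E_0,1),(E_0,2),(E_0,4),\ldots$ whose second entry is smaller than its $\bar\lambda$. There are $O(L)$ stages, and each has $\bar\lambda^2E=\tilde O(1/\varepsilon)$.

Let $n_j(\rho)$ be the number of optimal centers within distance $4\rho$ of $c_j$, including $c_j$. At a given stage, let $\lambda_j$ be the largest power of two $\lambda\in[1,\bar\lambda]$ such that
$$\lambda^2\,n_j(\lambda u_j)\,f\le E\,\Gamma.\tag{2}$$
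If there is none, let $\lambda_j=1$. Define
$$\rho_j=\lambda_ju_j,\qquad\tau_j=\frac{Lu_j}{\lambda_jE},\qquad\delta_j=Lu_j\sqrt{\frac{1+d\varepsilon}E}\ \ge\tau_j .$$
The code will predict cluster membership within radius $\rho_j$. It will approximate $c_j$ to within $\tau_j$ in any fixed direction, and to within $\delta_j$ in norm. Note that $w_j\rho_j\tau_j=Lf/E$.

**Lemma A.2.**

1. Between consecutive stages, $\tau_j$ decreases by a factor in $[1,8]$. Between consecutive main stages, the factor is in $[2,8]$.
2. If $\lambda_j>1$ and $v_{jl}\le2\rho_j$, then $\lambda_l\ge\frac14\lambda_j\min\{1,u_j/u_l\}$.
3. For all $j,l$, we have $\delta_l\le v_{jl}+\delta_j+4\delta_j\tau_l/\tau_j$.

*Proof.* (1) While $E=E_0$, each step multiplies $\lambda_j$ by one or two. If $\lambda$ satisfies (2) at $4E$, then $\lambda/2$ satisfies it at $E$. If $\lambda$ satisfies (2) at $E$, it also satisfies it at $4E$. Between main stages, $\bar\lambda$ decreases by a factor of at most two. Thus $\lambda_j$ changes by a factor of at most two when $E$ is multiplied by four.

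(2) Let $\lambda\le\frac12\lambda_j\min\{1,u_j/u_l\}$. The ball of radius $4\lambda u_l$ around $c_l$ lies in the ball of radius $4\rho_j$ around $c_j$. So $\lambda$ satisfies (2) for $l$. Rounding to a power of two loses a factor of two.

(3) The ratio $\delta_l/\tau_l$ is proportional to $\lambda_l$, so the claim holds if $\lambda_l\le4\lambda_j$. It also holds if $u_l\le u_j$. Otherwise we are in the refined mode, and part 2 with $j,l$ exchanged gives $v_{jl}>2\rho_l$. The choice of $E_0$ then gives $\delta_l\le u_l\le v_{jl}$. ∎

Let $N_j=\{x\in X:|a(x)-c_j|+r_x\le\rho_j\}$ if $\lambda_j>1$, and let $N_j=\emptyset$ otherwise. The *uncertain set* $U_j$ consists of three types of points:

- the points of $P_j\setminus N_j$;
- the points $x\in N_j\cap P_j$ with $m_l(x)\le16\tau_j\rho_j$ for some $l\ne j$;
- the points $x\in N_j\cap P_l$ with $l\ne j$, $\tau_j\le16\tau_l$ and $m_j(x)\le16\tau_l\rho_j$.

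These sets do not depend on the pool. Put $\theta_j=f^{-1}\sum_{x\in P_j}t_x^2$, so that $\sum_j\theta_j\lesssim k$.

**Lemma A.3.** We have $|U_j|\lesssim Lw_j$ and
$$\frac1{w_j}\sum_{x\in U_j}r_x\lesssim u_j\min\left\{\frac{L+\theta_j}{\lambda_j},\ L+\sqrt{\theta_j}\right\}.$$

*Proof.* By Cauchy–Schwarz, points of the first type contribute at most $u_j\sqrt{\theta_j}$. This settles the case $\lambda_j=1$.

Let $\lambda_j>1$. Points of the first type have $r_x\le t_x^2/\rho_j$, so they also contribute at most $u_j\theta_j/\lambda_j$.

Suppose that $P_l$ contains a point of the third type. Then $v_{jl}\le2\rho_j$, and we claim that $\rho_l\gtrsim\rho_j$. If $u_l\ge u_j$, this is Lemma A.2(2). Otherwise that lemma gives $\lambda_l\ge\lambda_j/4$, and $\tau_j\le16\tau_l$ then forces $u_l\ge u_j/64$. This proves the claim, which implies $w_l\tau_l\lesssim w_j\tau_j$.

By Lemma A.1(2), the number of points of the last two types is $O\big(w_j\tau_j\rho_j\sum_{l\ne j}v_{jl}^{-2}\big)$. By Lemma A.1(1), condition (2) and $E\ge k$,
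$$\sum_{l\ne j}\frac1{v_{jl}^2}\le\frac{n_j(\rho_j)w_j}\Gamma+\frac k{\rho_j^2}\le\frac{2E}{\rho_j^2}.$$
So there are $O(Lw_j/\lambda_j^2)$ such points. Each has $r_x\le\lambda_ju_j$, and both claims follow. ∎

### A.3 The Code

Let $a_j$ be an anchor nearest to $c_j$. For a label $(a,r)$, put $\alpha_j=a$ in the refined mode and $\alpha_j=a_j$ in the plain mode. Let
$$\sigma_j=r+|a-\alpha_j|.$$
For $x\in P_j$ we have $r_x\le\sigma_j\le2t_x$. In the refined mode, $\sigma_j=r_x$.

Given approximations $\hat c_j$ at some stage, the surrogate of that stage consists of the affine functions
$$S_j(x)=|x-\hat c_j|^2-|x-a|^2-|\alpha_j-\hat c_j|^2+|\alpha_j-c_j|^2+\tfrac32\tau_j\sigma_j .$$
Their gradients are $2(a-\hat c_j)$. We call the surrogate *valid at $x$* if, for all $j$,
$$\tau_j\sigma_j\ \le\ S_j(x)-|x-c_j|^2+|x-a|^2\ \le\ 2\tau_j\sigma_j.\tag{3}$$
The middle expression equals $\frac32\tau_j\sigma_j-2\langle x-\alpha_j,\hat c_j-c_j\rangle$.

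**Lemma A.4.** With probability $0.999$ over the pool, there is a randomized encoder with the following properties. It writes one block per stage, and the blocks up to a stage determine that stage's surrogate. With overwhelming probability, each block has $\tilde O(kE)$ bits and $|\hat c_j-c_j|\le\delta_j$ for all $j$. For any fixed label $(a,r)$ and any fixed $x$ with $|x-a|\le r$, all surrogates are valid at $x$ with overwhelming probability.

*Proof.* Let $x_1,\ldots,x_N$ be the pool, and let $\xi_i=(x_i-a(x_i))/(Np(x_i))$. Let $\bar a_j$ be the average of $a(x)$ over $P_j$. Define $e_j$ by
$$c_j=\bar a_j+\frac1{w_j}\sum_{i:\,x_i\in P_j}\xi_i+e_j.\tag{4}$$
The sum is an unbiased estimator, so $\mathbb E|e_j|^2\le R/(Nw_j)\lesssim\varepsilon u_j^2$.

At each stage put
$$\zeta_j=\frac1{w_j}\sum_{i:\,x_i\in U_j}\frac{r_{x_i}}{Np(x_i)},$$
and in the plain mode add $2u_j\sqrt{\theta_j}$ to it. Its expectation obeys the bound of Lemma A.3. Its variance is at most $|U_j|R/(Nw_j^2)\lesssim L\varepsilon u_j^2$. By Markov's inequality, with probability $0.999$, all stages satisfy
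$$\sum_j\left(\frac{\lambda_j\zeta_j}{u_j}+\frac{\zeta_j^2}{u_j^2}+\frac{|e_j|^2}{\varepsilon u_j^2}\right)=\tilde O(k).\tag{5}$$
Fix such a pool. Each block has three parts.

*Header.* Write all $w_j$ and $\lambda_j$. In the plain mode, also write $a_j$ and $|a_j-c_j|^2$. In the refined mode, write $|a-c_j|^2$ and the number of points of $P_j$ with anchor $a$, for all $a$ and $j$.

These are indices or rationals of $O(L)$ bits. The header has $\tilde O(kE)$ bits, because $E\ge k$ in the refined mode. In that mode, it determines $\bar a_j$ and which pool points lie in $N_j$.

*Corrections to a prediction.* The decoder predicts the cluster of a pool point to be the index that minimizes the previous surrogate, breaking ties by index. It computes
$$y_j=\frac1{w_j}\sum\{\xi_i:\ x_i\in N_j\text{ and }x_i\text{ is predicted to lie in }P_j\}.$$
At the first stage, and throughout the plain mode, $N_j$ is empty and no prediction is needed.

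By induction, the previous surrogate is valid at all pool points with overwhelming probability. Suppose that a point $x\in P_l$ is predicted to lie in $P_j$, with $j\neq l$. Then (3) and Lemma A.2(1) give
$$m_j(x)+\tau_jr_x\le16\tau_lr_x.$$
Consequently, the middle term of (4) differs from $y_j$ by a signed sum of vectors $\xi_i/w_j$ with $x_i\in U_j$.

In the plain mode, we add $\bar a_j-a_j$ to this difference. It is an average of vectors $a(x)-a_j$, each of length at most $2t_x$.

In both modes, the result is a combination of total weight at most $\zeta_j$ of unit vectors known to the decoder. These are the directions of the $\pm\xi_i$ and of the differences between anchors. Apply Lemma 2.2, with $h$ the largest power of two satisfying
$$h\le\min\left\{\frac{u_j}{\lambda_jE},\ \frac{u_j^2}{E\zeta_j}\right\}.$$
Write $h$ and the chosen unit vectors, with multiplicity. By (5), this takes $\tilde O(kE)$ bits over all $j$. The error is at most $\sqrt L\,u_j/(\lambda_jE)$ in a fixed unit direction, and $O(u_j\sqrt{L/E})$ in norm.

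*The sampling error.* Take a fresh sketch $\Pi$ of accuracy $\eta_j$, where
$$\eta_j^{-2}=\left\lceil1+\frac{|e_j|^2}{u_j^2}\Big(\lambda_j^2E^2+\frac E\varepsilon\Big)\right\rceil .$$
Write $\eta_j^{-2}$, the seed, and the signed sums that make up $\Pi e_j$. Since the $r_x$ are powers of two, these sums are rationals of $O(L)$ bits. By (5) and $\lambda_j^2E=\tilde O(1/\varepsilon)$, this takes $\tilde O(kE)$ bits over all $j$.

The decoder replaces $e_j$ by $\Pi^\top\Pi e_j$. The error is at most $u_j/(\lambda_jE)$ in a fixed unit direction, and at most $u_j\sqrt{d\varepsilon/E}$ in norm.

Finally, let $\hat c_j$ be the sum of $\bar a_j$ (or $a_j$ in the plain mode), the vector $y_j$, and the two decoded vectors. Its error is at most $\delta_j$ in norm, and at most $\tau_j/4$ in a fixed unit direction. Since $|x-\alpha_j|\le\sigma_j$, this gives (3). ∎

**The certificate.** Let $F_E$ be the surrogate of the main stage with budget $E$. Using the parameters of the first main stage, let $F_0(a,r)$ be
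$$\min_l\big\{|a-c_l|^2+2r|a-c_l|+2\tau_l\sigma_l\big\},$$
rounded up to a multiple of $r^2$. This is a table of $\tilde O(k)$ bits.

The links are $Z_{E_0}=(F_0,F_{E_0})$ and $Z_{4E}=(F_E,F_{4E})$. Each is decoded from this table and the relevant blocks. Malformed strings decode to the zero link, and the encoder outputs zero links if a block is too long.

Suppose that all surrogates are valid at $x$. By (3) and Lemma A.2(1),
$$F_0\ge F_{E_0}(x)\ge F_{4E_0}(x)\ge\cdots\ge\Phi_{C^*}(x).$$
The links therefore telescope, and Definition 4.1 holds.

At the last stage, $F_E(x)-\Phi_{C^*}(x)\le4\tau_jt_x$ for $x\in P_j$. By Cauchy–Schwarz, the sum of these errors is $O(LR/E)=O(\varepsilon R)$. This proves part 1 of Lemma 4.2.

## B Bounding the Loss of a Link

We now prove part 2 of Lemma 4.2. Assume the norm bounds of Lemma A.4, and validity at all points of $X$. For $x\in P_j$, we abbreviate $r_x,t_x,\tau_j,\delta_j,\sigma_j,v_{jl},m_l(x)$ to $r,t,\tau,\delta,\sigma,v_l,m_l$.

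Lemma A.1(3) gives
$$\sum_x\frac{(\eta\delta\sigma)^2}{r^2}\lesssim\frac{L^2\eta^2R(1+d\varepsilon)}E.\tag{6}$$
Thus losses of size $O(\eta\delta\sigma)$ are acceptable. Since $v_l\le2t+\sqrt{m_l}$, we also have
$$m_l\lesssim\tau\sigma+\eta rv_l\quad\Longrightarrow\quad v_l\lesssim t+\tau.\tag{7}$$

### B.1 The First Link

The definition of $F_0$ gives $Z_{E_0}(x)\lesssim rt+\tau\sigma$. Let $q$ attain the minimum in $F_{E_0}(x)$. By (3),
$$m_q+\tau_q\sigma_q\le2\tau\sigma.$$
Hence $v_q\lesssim t+\tau$ by (7), and $r\delta_q\lesssim rv_q+\delta\sigma$ by Lemma A.2(3).

For $\eta<1$, the loss is at most $4\eta r|\hat c_q-a|\le 4\eta r(t+v_q+\delta_q)$. For every $\eta\le1$, therefore,
$$D_\eta(Z_{E_0},x)\lesssim\eta(rt+\delta\sigma).$$
The required bound follows from (6), together with $\sum_xt^2\lesssim R$ and $E_0=\tilde O(\kappa+d\varepsilon)$.

### B.2 The Later Links

Consider $Z=(F_E,F_{4E})$. Unprimed parameters refer to budget $E$.

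**Lemma B.1.** For each $x\in X$ there is an index $l=l(x)$ such that
$$D_\eta(Z,x)\lesssim\eta\delta\sigma+\min\{\tau\sigma,\eta rv_l\},\qquad m_l\lesssim\tau\sigma+\eta rv_l .$$

*Proof.* The loss is at most $Z(x)\le2\tau\sigma$. If $\eta\delta\ge\tau/32$, we can take $l=j$. This includes the case $\eta=1$. Assume now that $\eta\delta<\tau/32$.

Let $q$ attain the minimum in $F_{4E}(x)$. By (3) and Lemma A.2(1),
$$m_q+\tau_q\sigma_q/8\le\tau\sigma.$$
Lemma A.2(3) then gives $r\delta_q\le rv_q+O(\delta\sigma)$.

Put $z_i=S_i(x)-F_E(x)\ge0$. By the definition of $Z^{[2\eta]}$, some index $i$ satisfies
$$D_\eta(Z,x)\le4\eta r(v_i+v_q+\delta_i+\delta_q)-z_i .$$
By (3), $m_i+\tau_i\sigma_i\le z_i+2\tau\sigma$. Using Lemma A.2(3) and $r\le\sigma_i$, we obtain
$$4\eta r\delta_i\le4\eta rv_i+O(\eta\delta\sigma)+16\eta\frac\delta\tau z_i .$$
The last term is at most $z_i/2$. Therefore
$$D_\eta(Z,x)\le8\eta r(v_i+v_q)+O(\eta\delta\sigma)-z_i/2 .$$

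If $v_i\le v_q$, take $l=q$. If $v_i>v_q$ and $z_i\le32\eta rv_i$, take $l=i$. Otherwise the loss is $O(\eta\delta\sigma)$, and we take $l=j$. ∎

Write $v=v_{l(x)}$. By (6), it remains to prove that
$$\sum_x\min\left\{\frac{\tau\sigma}{\eta r},\,v\right\}^2=\tilde O\left(\frac{R(\kappa+d\varepsilon)}E\right).\tag{8}$$
For the rest of this appendix, $\lesssim$ also hides powers of $L$.

**The plain mode.** Bound the squared minimum by the product of its two arguments. By (7) and $\eta\ge d^{-1/2}$, the left side of (8) is
$$\lesssim\frac{\sqrt d}E\sum_x\frac{u_jt\,(t+u_j)}r\lesssim\frac{\sqrt d\,R}E .$$
The last step uses Cauchy–Schwarz and Lemma A.1(3). In this mode $\sqrt d\le\kappa+d\varepsilon$, so (8) follows.

**The refined mode.** Here $\sigma=r$, so the summand is $\min\{\tau/\eta,v\}^2$. We discard the points with $v=0$.

If $m_l>v^2/100$, Lemma B.1 gives $v^2\lesssim\tau r$ or $v\lesssim\eta r$. In either case the summand is $\lesssim\tau r$, and $\sum_x\tau r\lesssim R/E$. We may therefore assume that $m_l\le v^2/100$. This implies $v\lesssim t$.

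Divide the remaining points into $O(L^2)$ classes, according to:

- the value $\lambda$ of $\lambda_j$;
- the power of two $\chi$ with $\chi\le r/\rho_j<2\chi$;
- whether $v\le160\rho_j$, which we call a *short* class, or not, which we call a *long* class.

Fix a nonempty class, and let $fM$ be its contribution to (8). Since $(k\kappa)^3=k^5\sqrt d$, it suffices to show
$$(EM)^3\lesssim k^5\sqrt d.\tag{9}$$

Every class satisfies
$$M\lesssim k,\qquad M\lesssim\frac{dk}{\chi^2\lambda^4E^2},\qquad M\lesssim\frac{k^2\chi}E.\tag{10}$$
The first bound follows from $v\lesssim t$. The second follows from $\eta^{-2}\le d$ and $\tau\lesssim r/(\chi\lambda^2E)$.

For the third bound, fix a pair $(j,l)$. By Lemma B.1 and Lemma A.1(2), the class contains $\lesssim w_j\chi\rho_j(\tau+\eta v)/v^2$ points with this pair. Also,
$$(\tau+\eta v)\min\{\tau/\eta,v\}^2\le2\tau v^2.$$
The pair thus contributes $\lesssim w_j\chi\rho_j\tau_j\lesssim\chi f/E$. Summing over the $k^2$ pairs gives the third bound.

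Multiplying the second bound by the square of the third gives
$$M^3\lesssim\frac{k^5d}{\lambda^4E^4}.\tag{11}$$
This proves (9) if $(2\lambda)^4E>\sqrt d$. From now on, assume $(2\lambda)^4E\le\sqrt d$.

*Short classes.* Here $v\lesssim r/\chi$, so $M\lesssim k/\chi^2$. Multiplying by the square of the third bound in (10) gives
$$(EM)^3\lesssim k^5E\le k^5\sqrt d.$$

*Long classes.* We have $2\lambda\le\bar\lambda$, so $2\lambda$ violates (2). For each cluster $j$ in the class, the ball of radius $8\rho_j$ around $c_j$ therefore contains more than
$$\nu=\frac{E\Gamma}{4\lambda^2f}$$
optimal centers. In particular, $\nu<k$.

Select disjoint balls greedily, in order of increasing radius. At most $k/\nu$ balls are selected. Each cluster $j$ in the class has a selected $j'$ with $v_{jj'}\le16\rho_j$. For each of its points in the class, $v_{jj'}\le v/10$.

If $m_{j'}\le v^2/10$, then the center $(c_{j'}+c_l)/2$ would lower the cost of $x$ by
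$$\frac{v_{j'l}^2}4-\frac{m_{j'}+m_l}2\ge0.14\,v^2 .$$
Otherwise, the center $2c_j-c_{j'}$ would lower it by
$$m_{j'}-2v_{jj'}^2\ge0.08\,v^2.$$

There are at most $k^2/\nu+k\le2k^2/\nu$ centers of these two forms, and each has total gain at most $\Gamma$. Hence $\sum v^2\lesssim k^2\Gamma/\nu$ over the class. That is,
$$M\lesssim\frac{k^2\lambda^2}E.\tag{12}$$
Multiply (11), the square of (12), and the bound $M\lesssim k$. This gives $M^6\lesssim k^{10}d/E^6$, which is (9). The proof of Lemma 4.2 is complete. ∎

## C The Hard Instance

We prove Lemma 5.4. Constants hidden by $O(\cdot)$ and $\lesssim$ do not depend on $W$, which is taken sufficiently large.

### C.1 Construction

Let $\rho$ be rational and about a large constant times $\varepsilon$. By the choice of $c$, we may assume $\rho\le\tau/1000$. Put
$$w=W/\beta^3,\qquad s_1=\lceil\tau^2/\rho^2\rceil.$$
Let $v\in[\sqrt\tau,2\sqrt\tau]$ be a power of two. Let $d_0$ be a perfect square that is about a large constant times $\tau^{-2}\log(k/\varepsilon)$. We will use the identities
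$$w\tau=W/K,\qquad\beta D\tau w=1,\qquad D\tau=\beta^2/W .$$

A *gadget* starts with independent uniform vectors $q_1,\ldots,q_K,p_1,\ldots,p_K\in\{\pm d_0^{-1/2}\}^{d_0}$. Each pair $(j,l)\in[K]^2$ owns $m$ indices $b$, so each $j$ owns $D$ indices. Each index $b$ has a uniform sign $\theta_b$ and a new basis vector $e_b$. Let $e$ be one further basis vector.

For an index $b$ of $(j,l)$, draw $s_1$ independent *noise vectors* $g$. Each is obtained by multiplying the coordinates of $(q_j-p_l)/2$ by independent signs of mean $\rho\theta_b$. Let $\bar g_b$ be their average.

The gadget contains the following points.

| Name | Points | Weight of each |
|---|---|---|
| pins | $p_l$ and $q_j+ve$ | a large polynomial in $k/\varepsilon$ |
| tethers | $q_j$ | $w$ |
| inner points of $j$ | $q_j+\frac v2e\pm\beta e_b$, for each index $b$ of $j$ | $1/(\beta^2D)$ |
| outer points of $(j,l)$ | $q_j+p_l\pm(e_b+g)$, for each index $b$ of $(j,l)$ and each of its $g$ | $1/(Ds_1)$ |

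The input consists of $\lfloor k/(3K)\rfloor$ independent gadgets, translated $100$ apart along $e$. Each leftover center is absorbed by an isolated distant pin.

Let $J\ge k/6$ be the number of tethers. Placing centers on all pins and tethers shows that $\mathrm{OPT}=O(J)$. The dimension is $d_0+KD+1\le d$. Clearing denominators and translating gives a multiset of polynomial size in a polynomial grid.

**Distribution among the sites.** Let $V$ consist of all the vectors $q_j$ and $p_l$. We give $V$ to the coordinator, which can then simulate a site holding all pins, tethers and inner points.

Decompose $[K]^2$ into $K$ perfect matchings, and assign $ms_1$ sites to each matching. In every gadget, such a site receives one antipodal pair of outer points for each edge of its matching. This uses $s'=Ds_1$ sites.

Let $V_i$ consist of the sums $q_j+p_l$ over the edges of site $i$. Let $U_i$ list the signs of $\theta_b(q_j-p_l)$ on the coordinates where these sums vanish. The edges are disjoint, so $U_i$ is uniform given $V_i$. The signs of the site's noise vectors form a $\rho$-noisy copy of $U_i$. Thus Lemma 5.2 applies.

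**A typical input.** With probability $0.99$, every gadget has the following properties.

- (P1) Any two of the vectors $q_j,p_l,g$ have inner product at most $\tau/100$ in absolute value.
- (P2) For each index $b$ of $(j,l)$, we have $|\langle\bar g_b,q_j-p_l\rangle-\rho\theta_b|\le\rho/10$.
- (P3) We have $|\bar g_b|^2\lesssim1/s_1$. All products $\langle\bar g_b,p_l\rangle$, and all products $\langle\bar g_b,\bar g_{b'}\rangle$ with $b\ne b'$, are $O(\rho)$.

These follow from Hoeffding's and Bernstein's inequalities and a union bound. Indeed, given $(V,\theta)$, the coordinates of $\bar g_b$ are independent and subgaussian with variance proxy $O(1/(s_1d_0))$. Both $d_0\tau^2$ and $s_1d_0\rho^2$ are large multiples of $\log(k/\varepsilon)$. Fix an input with these properties.

For $\pi\in\{q_j,p_l\}$, the *star* of $\pi$ is the set of outer points in whose definition $\pi$ occurs. Its total weight is two. Write $\omega_x$ for the weight of $x$. By (P1) and Gershgorin's theorem, applied separately to the three parts of $x-\pi$,
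$$\sum_{x\in\mathrm{star}(\pi)}\omega_x\langle x-\pi,y\rangle^2\lesssim\frac{|y|^2}K\quad\text{for all }y.\tag{13}$$

The nearest pin to an inner point of $j$ is $q_j+ve$. The nearest pin to an outer point of $(j,l)$ is $p_l$, and
$$\big||x-q_j|^2-|x-p_l|^2\big|\le\tau/25.\tag{14}$$

### C.2 Centers Away from the Tethers

The *gain* of a center $y$ is $\sum_x\omega_x(\mathrm{dist}(x,\mathrm{pins})^2-|x-y|^2)_+$, where the sum is over inner and outer points.

**Lemma C.1.** Every center has gain $O(1/K)$.

*Proof.* A center can help in only one gadget, and it can help the inner points of only one $j$. Write it as $q_j+\frac v2e+y'$. Its gain on an inner point with index $b$ is at most
$$v^2/4+\beta^2\langle e_b,y'\rangle^2/|y'|^2,$$
where the second term is omitted if $y'=0$. The weighted sum is at most $v^2/(2\beta^2)+2/D=O(1/K)$.

An outer point satisfies $|x-p_l|^2\le|x|^2-0.99$. If $y$ helps it, then $2\langle x,y\rangle\ge|y|^2+0.99$, so $\langle x,y\rangle\ge0.99|y|$. One of $q_j,p_l,e_b,g$ therefore has inner product at least $|y|/5$ with $y$ in absolute value.

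By (P1), only $O(1)$ vectors have this property. So all helped outer points lie in $O(1)$ stars. By (14), the gain on a point $x$ in the star of $\pi$ is at most
$$\tau+\langle x-\pi,y-\pi\rangle^2/|y-\pi|^2,$$
again omitting the second term if $y=\pi$. By (13), each star contributes $O(1/K)$. ∎

### C.2 A Center Near a Tether

Fix $j$, and consider a center $q_j+h$ with $|h|\le v/2$. It can help only the inner points of $j$ and the star of $q_j$. For these points, put
$$\psi_x(h)=|x-q_j-h|^2-\mathrm{dist}(x,\mathrm{pins})^2.$$
The cost of the tether minus the gain of this center is
$$G(h)=w|h|^2+\sum_x\omega_x\min\{0,\psi_x(h)\}.$$

For $\sigma\in\{\pm1\}^D$, let $S_\sigma$ contain the point with sign $\sigma_b$ from each inner or outer pair with index $b$. Define
$$G_\sigma(h)=w|h|^2+\sum_{x\in S_\sigma}\omega_x\psi_x(h).$$
Put
$$w'=w+\beta^{-2}+1,\qquad\bar p=\frac1K\sum_lp_l,\qquad\gamma=\frac1D\sum_b\sigma_b\bar g_b.$$
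Completing the square gives $G_\sigma(h)=G_\sigma^*+w'|h-h^\sigma|^2$, where
$$w'h^\sigma=\frac v{2\beta^2}e+\frac{1+\beta}{\beta D}\sum_b\sigma_be_b+\bar p+\gamma,\qquad G^*_\sigma=G_\sigma(0)-w'|h^\sigma|^2.\tag{15}$$

**Lemma C.2.** If $|h|\le v/2$ and $\sigma_b$ is the sign of $h_b=\langle h,e_b\rangle$, with ties broken arbitrarily, then $G(h)\ge G^*_\sigma$.

*Proof.* By (P1), the quantities $|\bar p+\gamma|^2$, $\langle p_l,\bar p+\gamma\rangle$ and $\langle g,\bar p+\gamma\rangle$ are all $O(1/K)$. From (15) we obtain
$$h^\sigma_b=\sigma_b\tau\big(1+O(1/W)\big),\qquad|h^\sigma|^2+v|\langle h^\sigma,e\rangle|\lesssim\frac{\beta\tau}W,\qquad|\langle p_l\pm g,h^\sigma\rangle|\lesssim\frac\tau W.\tag{16}$$

Let $y=h-h^\sigma$. The difference $G_\sigma(h)-G(h)$ is the weighted sum of *violations*. The violation is $\psi_x(h)_+$ for $x\in S_\sigma$, and $(-\psi_x(h))_+$ for $x\notin S_\sigma$. It suffices to bound this sum by $w|y|^2$.

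*Outer points.* By (14) and (16), we have $\psi_x(h^\sigma)\le-\tau$ on $S_\sigma$, and $\psi_x(h^\sigma)\ge\tau$ off $S_\sigma$. Put $z_x=\langle x-q_j-h^\sigma,y\rangle$. The violation at $x$ is at most
$$|y|^2+(2|z_x|-\tau)_+\le|y|^2+z_x^2/\tau .$$
By (13) and (16), the total is $O(|y|^2/(K\tau))=O(w|y|^2/W)$.

*Inner points.* Let $z(h)=|h|^2-v\langle h,e\rangle$. The two inner points with index $b$ have $\psi_x(h)=z(h)\mp2\beta h_b$. Their combined violation is
$$(|z(h)|-2\beta|h_b|)_+.$$
By (16), $|z(h^\sigma)|\le\beta\tau/40$ and $|z(h)-z(h^\sigma)|\le2v|y|$.

If $|z(h)|\ge\beta\tau/20$, then $|z(h)|\le4v|y|$. The total is at most
$$\frac{|z(h)|}{\beta^2}\le\frac{20z(h)^2}{\beta^3\tau}=O(w|y|^2/W).$$

Otherwise, a violation at $b$ requires $|h_b|<\tau/40$, and hence $|y_b|\ge\tau/2$. At most $4|y|^2/\tau^2$ indices satisfy this. The total is at most
$$\frac{4|y|^2}{\tau^2}\cdot\frac{\beta\tau}{20}\cdot\frac1{\beta^2D}=\frac{w|y|^2}5 .$$
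For large $W$, the inner and outer violations together are at most $w|y|^2$. ∎

**Lemma C.3.** Let $\theta$ denote the hidden signs of the indices of $j$. Then $G_\theta^*\le0$. If $\sigma$ differs from $\theta$ in $i$ places, then
$$G^*_\sigma-G^*_\theta\ge3\rho i/D-O(\rho/W).$$

*Proof.* Inner points have $\psi_x(0)=0$. Writing $(j,l(b))$ for the owner of $b$, we get
$$G_\sigma(0)=-\frac2D\sum_b\sigma_b\langle\bar g_b,q_j-p_{l(b)}\rangle .$$
By (P2), $G_\theta(0)\le0$ and $G_\sigma(0)-G_\theta(0)\ge3\rho i/D$.

By (15), the only part of $w'|h^\sigma|^2$ that depends on $\sigma$ is $(2\langle\bar p,\gamma\rangle+|\gamma|^2)/w'$. By (P3), its absolute value is
$$O\left(\frac\rho w+\frac1{s_1Dw}\right)=O\left(\frac\rho w+\frac{\beta\tau}{s_1}\right)=O(\rho/W).\qquad∎$$

### C.3 Recovering the Hidden Signs

*Proof of Lemma 5.4.* Suppose that the protocol succeeds. The pins are heavy, so each pin has its own center within distance $1/\mathrm{poly}(k/\varepsilon)$. The coordinator moves these centers onto the pins. For a large enough pin weight, this increases the cost by at most $\varepsilon$. At most $J$ other centers remain.

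Call a tether *covered* if one of these centers lies within distance $v/2$ of it. For a covered tether, the coordinator takes the nearest center $q_j+h$ and guesses $\theta_b=\mathrm{sign}(h_b)$. For the other tethers, it guesses arbitrarily.

Let $t$ be the number of uncovered tethers, and let $i$ be the number of wrong guesses at covered tethers. Each uncovered tether costs at least $wv^2/4\ge W/(4K)$. At most $t$ centers are neither on a pin nor chosen by a covered tether. By Lemma C.1, each of them gains $O(1/K)$.

The joint gain of several centers is at most the sum of their individual gains. Compare the output with the solution consisting of the pins and all centers $q_j+h^\theta$. Lemmas C.2 and C.3 give
$$\frac{3\rho i}D+\frac tK-O\left(\frac{\rho J}W\right)\le O(\varepsilon J).$$
Recall that $1/K\ge3\rho$. When $W$ and $\rho/\varepsilon$ are large enough constants, it follows that $i+tD\le JD/10$.

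With probability at least $0.98$, the coordinator thus recovers nine tenths of the $JD$ hidden signs. By Fano's inequality and Lemma 5.2, a protocol with $b$ bits satisfies
$$\rho^2(2b+Ds_1)=\Omega(JD).$$
Since $\rho^2s_1\le2\tau^2$ is smaller than any required constant, $b=\Omega(JD/\rho^2)=\Omega(kD/\varepsilon^2)$. ∎
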